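\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hdp}{\hat\theta_{DP}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Perturbed M-Estimation to Second Order: The Exact Cost of\\ Differential Privacy in Smooth Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential Privacy (DP) is paid for in accuracy, and estimators with bounded influence help to keep the price low. Slavkovic and Molinari proposed such an estimator for use in objective perturbation, and proved that its non-private version is consistent when its tuning constant diverges. For related private estimators, convergence rates and first-order efficiency are known. We determine the next term of the risk, which is where the cost of privacy appears. We first expand the risk of the Perturbed M-Estimator and find its best tuning constant. We then identify, constant included, the smallest second-order term attainable by any private estimator in a broad class of smooth parametric models. It is the variance of the optimal additive noise for the range of $n\epsilon^2$ draws of the efficient influence function. In Gaussian regression with fixed $\epsilon$, privacy thus costs a specified multiple of $\log n$ observations. The original mechanism loses order $n^{1/3}$ observations at its best tuning, and a change of loss and noise brings it to the optimum.
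\end{abstract}

\noindent\textbf{\textit{Keywords---}} Differential Privacy, Robust Statistics, Objective Perturbation, Second-Order Efficiency, Deficiency

\section{Introduction}

An analyst who releases a fitted model under Differential Privacy (DP, \citealp{dmns}) gives up some accuracy, and a natural measure of this loss is the number of additional observations needed to make up for it. Robust statistics has long been used to keep this number small, since an estimator on which no record has much influence needs little noise. This idea underlies the work of \citet{dworklei}, \citet{chaudhurihsu} and \citet{avella}. \citet{sm} brought it to the objective perturbation mechanism of \citet{cms} and \citet{kst}. They replaced the squared loss by a log-cosh loss, called RobHyt, whose derivative is bounded by a tuning constant $k$, and named the result Perturbed M-Estimation. Their main result (Proposition 1 of their paper) states that the unperturbed estimator is consistent whenever $k\to\infty$. They left open the accuracy of the released estimator and the choice of $k$.

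A good deal is known to first order. \citet{smith} showed that the asymptotic distribution of the Maximum-Likelihood Estimator (MLE) can be attained privately. Inference for private M-estimators is developed by \citet{abl} for noisy optimization, by \citet{cdk} for objective perturbation and by \citet{cca} for the exponential mechanism. \citet{chang} obtain rates and asymptotic normality for private Huber regression with a diverging tuning constant, and \citet{dtz} compute the error of objective perturbation when the dimension is proportional to $n$. As for optimality, \citet{cwz} and \citet{lowy} determine minimax rates up to logarithmic factors, and \citet{msu} determine local minimax rates in one-parameter exponential families.

These results do not give the number of additional observations. When the dimension is fixed and $n\epsilon^2\to\infty$, the sampling variance dominates the risk. The cost of privacy is then invisible to a limit theorem, and also to a bound that is sharp up to a constant factor. Finer results are available for releasing the mean of a fixed database: \citet{ksw} find exact worst-case constants for bounded data, and \citet{hly} relate the error to the diameter of the database. To our knowledge, no exact result of this kind is known for the statistical risk in general parametric models.

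In this paper we strengthen the consistency result of \citet{sm} in two steps. The first is an expansion of the risk of the released estimator, which yields the best value of $k$. The second, our main result, gives the best second-order risk among \emph{all} private estimators, together with a mechanism that attains it. For example, the minimax risk for a Gaussian mean in a bounded interval is
\begin{equation}\label{eq:intro}
\frac{\sigma^2}{n}+(8+o(1))\,\frac{\sigma^2\,v(\epsilon)\log(n\epsilon^2)}{n^2},
\end{equation}
where $v(\epsilon)$ is the explicit function in \eqref{eq:stair}, close to $2/\epsilon^2$ for small $\epsilon$. Hence the logarithm that appears when Gaussian data are clipped cannot be avoided by any efficient private estimator, whether or not it clips.

Section \ref{sec:view} collects the definitions. Section \ref{sec:main} states the expansion and the optimality theorem, Section \ref{sec:app} applies them to regression models, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app}.

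\section{A Second-Order View of Differential Privacy}\label{sec:view}

A database $D=(d_1,\dots,d_n)$ has independent and identically distributed rows. A randomized estimator $T$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[T(D)\in S]\le e^{\epsilon}\,\mathbb P[T(D')\in S]+\delta$$
for all measurable $S$, whenever $D'$ is obtained from $D$ by replacing one row. It is $\epsilon$-DP if $\delta=0$. Throughout, the parameter dimension $p$ is fixed, $\|\cdot\|$ is the Euclidean norm, and
$$\epsilon=\epsilon_n\to\epsilon_*\in[0,\infty),\qquad N=n\epsilon^2 .$$
Both fixed and vanishing privacy budgets are therefore covered.

Suppose that the Cram\'er--Rao bound is $c/n$ and that an estimator has risk $c/n+e_n$ with $e_n=o(1/n)$. This equals the bound for a sample that is smaller by about $n^2e_n/c$ observations. Following \citet{hl}, we call this number the \emph{deficiency}.

\subsection{Links with Optimal Additive Noise}

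The noise needed to release a sum depends on the set in which its terms lie \citep{ht,awan}. We measure this dependence as follows.

\begin{definition}
For a compact set $G\subset\R^q$ and $\tau>0$, let $\mathcal N_\tau(G)$ be the set of probability measures $\nu$ such that
$$\nu\big(S+\tau(g-g')\big)\le e^{\tau}\nu(S)\qquad\text{for all Borel sets $S$ and all } g,g'\in G .$$
Let $\mathcal N_0(G)=\bigcap_{\tau>0}\mathcal N_\tau(G)$. For $\tau\ge0$, the noise cost of $G$ is
$$V_\tau(G)=\inf_{\nu\in\mathcal N_\tau(G)}\int\|z\|^2\,\nu(dz).$$
\end{definition}

Thus $V_\epsilon(G)/\epsilon^2$ is the smallest mean square of an additive noise that makes a sum of points of $G$ $\epsilon$-DP. Since shifts can be composed, $V_0(G)$ depends only on the convex hull of $G$. If $G$ is an interval of length $w$ and $\tau>0$, \citet{gv} show that a staircase density is optimal and that
\begin{equation}\label{eq:stair}
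V_\tau(G)=w^2\tau^2v(\tau),\qquad
v(\tau)=\frac{\{e^{-\tau}(1+e^{-\tau})/2\}^{2/3}+e^{-\tau}}{(1-e^{-\tau})^2}.
\end{equation}
For the unit ball of $\R^q$ we check in Appendix \ref{app:noise} that
\begin{equation}\label{eq:ball}
V_0(G)=4q(q+1).
\end{equation}
In particular $V_0(G)=2w^2$ for an interval of length $w$, which is the limit of \eqref{eq:stair} as $\tau\to0$.

\section{Perturbed M-Estimation to Second Order}\label{sec:main}

We first analyse the estimator of \citet{sm}, and then ask how well any private estimator can do.

\subsection{The Risk of the Perturbed M-Estimator}

Let $\rho$ be even, convex and four times continuously differentiable, with $\rho(0)=0$, $\rho''(0)=2$ and bounded derivatives of orders one to four. Put $\rho_k(z)=k^2\rho(z/k)$ and $\psi_k=\rho_k'$. The RobHyt function is the case $\rho(z)=\frac12\log\cosh(2z)$. Given a score function $s(\theta;d)$, such as a regression residual, the Perturbed M-Estimator is
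\begin{equation}\label{eq:pme}
\hdp\in\argmin_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\rho_k(s(\theta;d_i))+\frac{\Delta}{2n}\|\theta\|^2+\frac{b^T\theta}{n},
\end{equation}
where $\Delta\ge0$ and the noise $b$ is independent of the data. We use the following assumptions.
\begin{enumerate}[label=\bfseries(A\arabic*),leftmargin=1.5cm]
\item $\Theta\subset\R^p$ is compact and $s(\cdot\,;d)$ is continuous.\label{A1}
\item $Q_0(\theta)=\E[s(\theta;d)^2]$ has a unique minimizer $\theta_0$, at which it is finite.\label{A2}
\item $\Theta$ is convex and $\theta_0$ is interior. The function $s(\cdot\,;d)$ is of class $C^4$, the envelope $\sup_{\theta}\max_{0\le j\le4}\|\nabla^js(\theta;d)\|$ has all moments, and $H_0=\nabla^2Q_0(\theta_0)$ is positive definite.\label{A3}
\end{enumerate}
Let $m_k$ and $C_k$ be the mean and the covariance matrix of the gradient of $\rho_k(s(\theta;d))$ at $\theta_0$, and let $H_k$ be the mean of its Hessian there.

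\begin{prop}\label{prop:risk}
Assume \ref{A1} and \ref{A2}, and let $k\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $(\Delta+\|b\|)/n\to0$ in probability, then $\hdp\to\theta_0$ in probability.
\item Assume also \ref{A3}, $k=o(\sqrt N)$, $m_k=O(n^{-1/2})$ and $\Delta=O(k/\epsilon)$. Let $b=kZ/\epsilon$, where $Z$ has a fixed nondegenerate law with mean zero and all moments. Then
\begin{align*}
\E\|\hdp-\theta_0\|^2={}&\frac{\tr(H_k^{-1}C_kH_k^{-1})}{n}\\
&+(1+o(1))\left\{\Big\|H_0^{-1}\Big(m_k+\frac{\Delta\theta_0}{n}\Big)\Big\|^2+\frac{k^2\,\E\|H_0^{-1}Z\|^2}{n^2\epsilon^2}\right\}.
\end{align*}
\end{enumerate}
\end{prop}

With $\Delta=0$ and $b=0$, part (a) is the consistency result of \citet{sm} for continuous scores. The condition on $m_k$ in part (b) holds whenever $k\ge n^{1/4}$, because $|\psi_k(z)-2z|\le C|z|^3/k^2$. It holds for every $k$ if $s(\theta_0;d)$ is symmetric about zero given $\nabla s(\theta_0;d)$, because then $m_k=0$.

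The proposition turns the choice of $k$ into a one-dimensional minimization. We carry it out in the Gaussian linear model
\begin{equation}\label{eq:lin}
y=x^T\theta_0+e,\qquad e\sim\mathcal N(0,\sigma^2)\text{ independent of }x,\qquad\|x\|\le1,\qquad\Sigma=\E[xx^T]\succ0,
\end{equation}
with $s(\theta;d)=y-x^T\theta$ and $\theta_0$ interior to a compact convex $\Theta$. Here the calibration of \citet{sm} is $\Delta=4/\epsilon$, and $Z$ has density proportional to $e^{-\|z\|/2}$. Multiplying the noise by a constant only changes the constants below.

\begin{corol}\label{cor:robhyt}
In model \eqref{eq:lin}, with the RobHyt function and this calibration, if $k\to\infty$ and $k=o(\sqrt N)$ then
$$n\,\E\|\hdp-\theta_0\|^2-\sigma^2\tr\Sigma^{-1}=(1+o(1))\left\{\frac{32\,\sigma^6\tr\Sigma^{-1}}{3k^4}+\frac{(p+1)\,k^2\tr\Sigma^{-2}}{N}\right\}.$$
The expression in braces has a minimum of order $N^{-2/3}$, attained at
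$$k=\sigma\left\{\frac{64\,N\tr\Sigma^{-1}}{3(p+1)\tr\Sigma^{-2}}\right\}^{1/6}.$$
\end{corol}

The RobHyt tuning constant should therefore grow like $(n\epsilon^2)^{1/6}$, much faster than the value $\log\log n$ put forward as a candidate by \citet{sm}. Even then, the deficiency for fixed $\epsilon$ is of order $n^{1/3}$.

\subsection{The Smallest Attainable Risk}

To compare all estimators we need a model, which we take to be a family of positive densities $f_\theta$, $\theta\in\Theta$. Write $\I_\theta$ for the Fisher information and
$$W_\theta(d)=\I_\theta^{-1}\nabla\log f_\theta(d)$$
for the influence function of the MLE. We assume the following.
\begin{enumerate}[label=\bfseries(B\arabic*),leftmargin=1.5cm]
\item $\Theta$ is compact and convex with nonempty interior, the model is identifiable, and $\I_\theta$ is invertible. The function $\log f_\theta(d)$ is of class $C^4$ in $\theta$. With $M(d)=1+\sup_\theta\max_{1\le j\le4}\|\nabla^j\log f_\theta(d)\|$, we have $\int M^r\sup_\theta f_\theta<\infty$ for every $r$.\label{B1}
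\item There are numbers $\kappa_N\ge1$ and compact sets $G_\theta$ such that, for every $\gamma>0$, as $N\to\infty$,\label{B2}
\begin{gather}
N\,\mathbb P_\theta\big[\|W_\theta/\kappa_N-g\|<\gamma\big]\to\infty\quad\text{for all $\theta$ and all }g\in G_\theta,\label{eq:in}\\
\sup_\theta\ N\,\E_\theta\big[\|W_\theta/\kappa_N\|^2\,\mathbf 1\{\dist(W_\theta/\kappa_N,G_\theta)>\gamma\}\big]\to0.\label{eq:out}
\end{gather}
Each $G_\theta$ has at least two points and has $0$ in its convex hull, and $\theta\mapsto G_\theta$ is continuous in the Hausdorff metric.
\item $N=n\epsilon^2\to\infty$. If $\epsilon_*>0$, then $\kappa_N\to\infty$ and each $G_\theta$ is star-shaped about $0$.\label{B3}
\end{enumerate}
Assumption \ref{B2} says that $N$ draws of the influence function fill out the set $\kappa_NG_\theta$. Such limit sets are familiar in extreme value theory \citep{dmr}, and we compute them for the usual regression models in Section \ref{sec:app}.

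The target is $\Lambda\theta$ for a fixed $q\times p$ matrix $\Lambda$, for instance the whole parameter or one coefficient. For an estimator $T$, define the normalized excess risk
$$\mathcal E_n(T,\theta)=\frac{n^2\epsilon^2}{\kappa_N^2}\left\{\E_\theta\|T-\Lambda\theta\|^2-\frac{\tr(\Lambda\I_\theta^{-1}\Lambda^T)}{n}\right\}.$$
Our main result identifies its best limiting value.

\begin{theorem}\label{thm:main}
Assume \ref{B1} to \ref{B3}.
\begin{enumerate}[label=(\alph*)]
\item For every compact subset $\Theta_0$ of the interior of $\Theta$, there are $\epsilon_n$-DP estimators $T_n$ such that
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\big\{\mathcal E_n(T_n,\theta)-V_{\epsilon_*}(\Lambda G_\theta)\big\}\le0 .$$
\item For all $(\epsilon_n,\delta_n)$-DP estimators $T_n$ with $\delta_n=o(\epsilon_n)$, and every open ball $U\subset\Theta$,
$$\liminf_{n\to\infty}\ \sup_{\theta\in U}\big\{\mathcal E_n(T_n,\theta)-V_{\epsilon_*}(\Lambda G_\theta)\big\}\ge0 .$$
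\end{enumerate}
\end{theorem}

The optimal risk is therefore
$$\frac{\tr(\Lambda\I_\theta^{-1}\Lambda^T)}{n}+\big\{V_{\epsilon_*}(\Lambda G_\theta)+o(1)\big\}\frac{\kappa_N^2}{n^2\epsilon^2},$$
and allowing $\delta=o(\epsilon)$ does not lower it. For a scalar target, \eqref{eq:stair} and \eqref{eq:ball} make the second term explicit:
\begin{equation}\label{eq:scalar}
\{w_\theta^2+o(1)\}\,\frac{v(\epsilon)\,\kappa_N^2}{n^2},\qquad w_\theta=\diam(\Lambda G_\theta).
\end{equation}

Part (b) assumes nothing about the form or the bias of the estimator. Its proof starts from the integration by parts behind the van Trees inequality \citep{gl}, in the spirit of second-order minimax theory \citep{levit}. This shows that an estimator with small excess risk must track the sample mean of $\Lambda W_\theta$. We then show that about $1/\epsilon$ rows can be moved from one place in $\kappa_NG_\theta$ to another while hardly changing the law of the database. Privacy consequently forces the limiting law of the tracking error to lie in $\mathcal N_{\epsilon_*}(\Lambda G_\theta)$. This step is a counterpart, for random samples, of the worst-case reduction to additive noise of \citet{bdkt}.

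Part (a) is attained by Algorithm \ref{alg}. It applies noisy scoring steps, similar to the noisy Newton method of \citet{abl}, to a truncated influence function with the usual correction for Fisher consistency \citep{hampel}. For $k=\kappa_N$ and a smooth cutoff $\zeta$, put
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi^0(t;d)=\zeta\big(t,W_t(d)/k\big)\,W_t(d),\qquad \Psi(t;d)=\Psi^0(t;d)-\E_t[\Psi^0(t;d)],\\
F(t)=t+\frac1n\sum_{i=1}^n\Psi(t;d_i).
\end{gathered}
\end{equation}
The remaining inputs do not depend on the data and are constructed in Appendix \ref{app:upper}. Unlike objective perturbation, the algorithm needs no convexity to be private.

\begin{algorithm}
\caption{Second-Order Efficient Perturbed M-Estimation}\label{alg}
INPUT: $D$, $\epsilon$, a small $\gamma>0$, a bounded function $\chi$ whose mean identifies the parameter, a cutoff $\zeta$, and densities $\varphi_t$ that nearly attain $V_{\epsilon_*}(\Lambda G_t)$.
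\begin{algorithmic}[1]
\STATE Release $\frac1n\sum_i\chi(d_i)$ by the Laplace mechanism with budget $\gamma\epsilon/2$. Let $\theta^{(0)}$ be a point $t\in\Theta$ for which $\E_t\chi$ is closest to the released value.
\STATE Release $F(\theta^{(0)})$ by the Laplace mechanism with budget $\gamma\epsilon/2$. Let $\theta^{(1)}$ be the projection of the released value on $\Theta$.
\STATE Draw $Z$ from the density $\varphi_{\theta^{(1)}}$.
\end{algorithmic}
OUTPUT: $T=\Lambda F(\theta^{(1)})+kZ/(n\epsilon)$.
\end{algorithm}

\begin{remark}
Under \ref{B1} and \ref{B2}, the condition $N\to\infty$ is necessary even for first-order efficiency. Suppose that $N$ is bounded and that $\epsilon_n$-DP estimators of $\theta$ have risk at most $(\tr\I_\theta^{-1}+a_n)/n$ on a ball, with $a_n\downarrow0$. They are also private with budget $\sqrt{N'/n}$, where $N'\to\infty$ so slowly that $N'a_n\to0$ and $N'=o(n)$. This contradicts part (b), since projecting on a diameter gives $V_0(G_\theta)\ge2\diam(G_\theta)^2$, which is bounded away from zero.
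\end{remark}

\section{Applications}\label{sec:app}

In the regression examples the covariates have a known law with compact support $\mathcal X$. We assume that the parameter is identifiable and the information invertible. The rest of \ref{B1} is then immediate.

\subsection{Gaussian Regression}

Let $y=\eta(x,\theta)+e$, where $e\sim\mathcal N(0,\sigma^2)$ is independent of $x$, $\sigma$ is known, and $\eta$ and its first four derivatives in $\theta$ are jointly continuous. This is the setting in which the squared loss approximated by RobHyt gives the MLE. With $\Sigma_\theta=\E[\nabla\eta\,\nabla\eta^T]$ we have $W_\theta=e\,\Sigma_\theta^{-1}\nabla\eta(x,\theta)$, and \ref{B2} holds with
$$\kappa_N=\sigma\sqrt{2\log N},\qquad G_\theta=\{a\,\Sigma_\theta^{-1}\nabla\eta(x,\theta):\ |a|\le1,\ x\in\mathcal X\}.$$
Indeed, $e/\kappa_N$ falls in any given neighbourhood of $a$ with probability at least $N^{-a^2-o(1)}$. This gives \eqref{eq:in} for $|a|<1$, and so on the closure. For $a>1$ we have $\E[e^2\mathbf 1\{|e|>a\kappa_N\}]=N^{-a^2+o(1)}$, which gives \eqref{eq:out}.

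For one contrast $\lambda^T\theta$ in the linear model \eqref{eq:lin}, the cost \eqref{eq:scalar} becomes
$$(8+o(1))\,\sigma^2\,v(\epsilon)\,\max_{x\in\mathcal X}(\lambda^T\Sigma^{-1}x)^2\;\frac{\log N}{n^2}.$$
Taking $x\equiv1$ gives \eqref{eq:intro}. At $\epsilon=1$, for example, the smallest possible deficiency for a Gaussian mean is asymptotically about $15.3\log n$. The same tail calculation applies to the mean of $\mathcal N(\theta,\sigma^2I_p)$, where $G_\theta$ is the unit ball. By \eqref{eq:ball}, the cost when $\epsilon\to0$ is $(8+o(1))\,p(p+1)\,\sigma^2\log N/(n\epsilon)^2$.

In the linear model a single perturbed convex program reaches the optimum. It is enough to replace RobHyt by a smoothed Huber loss and to change the noise.

\begin{corol}\label{cor:opt}
Consider model \eqref{eq:lin} with rows in $\mathcal X\times\R$ and $N\to\infty$, and let $G=\{a\Sigma^{-1}x:|a|\le1,\,x\in\mathcal X\}$. Take $k=\sigma\sqrt{2\log N}$, minimize the objective in \eqref{eq:pme} over $\R^p$, and project the minimizer on $\Theta$. For every $\alpha>0$, one can choose $\rho$, $\Delta$ and the law of $b$ so that this estimator is $\epsilon$-DP for all large $n$ and, with $\Lambda=I_p$,
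$$\limsup_{n\to\infty}\mathcal E_n(\hdp,\theta_0)\le V_{\epsilon_*}(G)+\alpha\qquad\text{at every interior }\theta_0 .$$
\end{corol}

The difference from Corollary \ref{cor:robhyt} comes from the cubic term of $\tanh$, which distorts every residual. An exactly quadratic centre affects only the extreme ones.

\subsection{Logistic and Poisson Regression}

For a canonical generalized linear model with mean $\eta(x^T\theta)$ we have $W_\theta=\I_\theta^{-1}x\{y-\eta(x^T\theta)\}$.

In logistic regression $W_\theta$ is bounded, so \ref{B2} holds with $\kappa_N=1$ and $G_\theta$ equal to its support. If $\epsilon\to0$ and $N\to\infty$, the cost for a contrast $\lambda^T\theta$ is $(2+o(1))\,w_\theta^2/(n\epsilon)^2$, where $w_\theta$ is the diameter of the support of $\lambda^TW_\theta$. No logarithm appears.

In Poisson regression take $\kappa_N=\log N/\log\log N$. By Stirling's formula, for $a>0$ both $\mathbb P[y=\lceil a\kappa_N\rceil\mid x]$ and $\E[y^2\mathbf 1\{y\ge a\kappa_N\}\mid x]$ equal $N^{-a+o(1)}$, uniformly in $x$ and $\theta$. Hence \ref{B2} holds with $G_\theta=\{a\,\I_\theta^{-1}x:0\le a\le1,\,x\in\mathcal X\}$. For fixed $\epsilon$ the optimal deficiency is of order $(\log n/\log\log n)^2$, with the constant given by \eqref{eq:scalar}.

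\section{Conclusions and Outlook}\label{sec:conc}

We have extended the consistency theorem for Perturbed M-Estimation to an exact description of the second-order risk, both for the original estimator and for the best private one. The resulting rule is simple: leave the influence function unchanged on the range that $n\epsilon^2$ observations would cover, bound it beyond that range, and add the optimal noise for that range.

The second-order statements need more smoothness and more moments than consistency does, and they assume a fixed dimension. They therefore do not replace the finite-sample bounds for heavy tails cited in the introduction. The remainders may also vanish slowly when $\kappa_N$ is logarithmic. Two boundary cases remain open. If $n\epsilon^2$ has a finite positive limit, privacy affects the first-order risk, and we do not know the optimal constant. If $\epsilon$ is fixed and the influence function is bounded, the noise contributes a term of order $n^{-2}$, which must be separated from the classical terms of that order. It would also be useful to attain the optimal constant without knowing the law of the covariates.

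\appendix
\section{Proofs}\label{app}

Throughout, $u=k/\epsilon$, so that $u^2/n=k^2/N$. We write $X_n=O_L(a_n)$ if $(\E\|X_n\|^r)^{1/r}=O(a_n)$ for every $r\ge1$, and $X_n=o_L(a_n)$ if $X_n=O_L(a_n')$ for some $a_n'=o(a_n)$. These orders multiply, by H\"older's inequality. By the Marcinkiewicz--Zygmund inequality, a centred mean of $n$ independent copies of an $O_L(1)$ variable is $O_L(n^{-1/2})$. An event is \emph{negligible} if its probability is $O(n^{-r})$ for every $r$. An $O_L(n^{-1/2})$ variable exceeds a positive constant only on a negligible event.

\subsection{An Expansion for One Scoring Step}

\begin{lemma}\label{lem:step}
Let $\Theta$ be convex, $\theta\in\Theta$, $u\to\infty$ and $u=o(\sqrt n)$. Let $\Psi(t;d)\in\R^p$, which may depend on $n$, be of class $C^3$ in $t$ with $\sup_{t\in\Theta}\max_{0\le j\le3}\|\nabla^j\Psi(t;d_1)\|=O_L(1)$. Suppose that
$$\beta:=\E\Psi(\theta;d_1)=O(n^{-1/2}),\qquad \Gamma:=I_p+\E\nabla\Psi(\theta;d_1)=o(u^2/n).$$
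Put $F(t)=t+\frac1n\sum_i\Psi(t;d_i)$ and $\bar\Psi=F(\theta)-\theta$. Let $\tilde\theta\in\Theta$ be random, with arbitrary dependence on the data.
\begin{enumerate}[label=(\roman*)]
\item If $\tilde\theta-\theta=O_L(n^{-1/2})$, then $F(\tilde\theta)-\theta=\bar\Psi+o_L(u/n)$.
\item If $\tilde\theta-\theta=\bar\Psi+O_L(u/n)$, then for every fixed matrix $\Lambda$,
$$\E\|\Lambda(F(\tilde\theta)-\theta)\|^2=\E\|\Lambda\bar\Psi\|^2+o(\|\beta\|^2+u^2/n^2).$$
\end{enumerate}
The conclusions are uniform over any family in which the hypotheses are uniform.
\end{lemma}

\begin{proof}
Let $h=\tilde\theta-\theta$, let $A$ be the centred sample mean of $\nabla\Psi(\theta;d_i)$, and let $B=\frac12\E\nabla^2\Psi(\theta;d_1)$. In both cases $h$, $\bar\Psi$, $A$ and the centred sample mean of $\nabla^2\Psi(\theta;d_i)$ are $O_L(n^{-1/2})$. Taylor's formula gives
$$F(\tilde\theta)-\theta=\bar\Psi+\Gamma h+Ah+B[h,h]+O_L(n^{-3/2}).$$
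Here $\Gamma h=o_L(u^2n^{-3/2})$ and $Ah+B[h,h]=O_L(1/n)$. Both are $o_L(u/n)$, which proves (i).

In case (ii), replacing $h$ by $\bar\Psi$ in $Ah+B[h,h]$ costs $O_L(un^{-3/2})$. Hence
$$F(\tilde\theta)-\theta=\bar\Psi+Q+R,\qquad Q=A\bar\Psi+B[\bar\Psi,\bar\Psi],\qquad R=o_L(u^2n^{-3/2}).$$
Both $\E\|Q+R\|^2$ and $\E[\|\bar\Psi\|\|R\|]$ are $o(u^2/n^2)$. It remains to bound $\E\langle\Lambda\bar\Psi,\Lambda Q\rangle$. Write $\bar\Psi$ as $\beta$ plus a centred mean and expand. The terms that contain $\beta$ are $O(\|\beta\|/n)$, and $\|\beta\|/n\le(\|\beta\|^2+u^2/n^2)/u$. Every other term is a bounded multiple of the expectation of a product of three centred sample means. Only triples of equal indices contribute to such an expectation, so it is $O(n^{-2})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:risk}}

\begin{proof}
For $k\ge1$ we have $0\le\rho_k(z)\le Cz^2$, $|\psi_k(z)|\le C|z|$ and $|\rho_k^{(j)}|\le C$ for $j=2,3,4$. Moreover, for $j=0,1,2$, the $j$th derivative of $\rho_k(z)-z^2$ is bounded by $C|z|^{3-j}/k$.

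(a) We follow the argument of \citet{wald}. Fix $t\ne\theta_0$. As $K\to\infty$, the nonnegative function
$$\inf\{\rho_k(s(t';d)):\ k\ge K,\ t'\in\Theta,\ \|t'-t\|<1/K\}$$
increases to $s(t;d)^2$. By monotone convergence, its expectation exceeds $Q_0(\theta_0)$ for some $K=K(t)$. For any $a>0$, finitely many of the corresponding balls cover $\{t\in\Theta:\|t-\theta_0\|\ge a\}$. By the law of large numbers there is $c>0$ such that, with probability tending to one, the unperturbed objective exceeds $Q_0(\theta_0)+c$ on this whole set. At $\theta_0$ it converges in probability to $Q_0(\theta_0)$, because $\E|\rho_k(s)-s^2|\to0$ there by dominated convergence. The two perturbation terms tend to zero in probability, uniformly on $\Theta$. This proves (a).

(b) Put $l(t;d)=\rho_k(s(t;d))+\Delta\|t\|^2/(2n)$, and let $J$ be the objective in \eqref{eq:pme}. By the bounds above and \ref{A3}, the derivatives of $l$ up to order four have an $O_L(1)$ envelope, and $\E l\to Q_0$ in $C^2(\Theta)$. For $r>p$, Morrey's inequality states that $\sup_\Theta|g|^r\le C\int_\Theta(|g|^r+\|\nabla g\|^r)$. Applying it to centred sample means and taking expectations gives
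$$\sup_{t\in\Theta}\Big\|\frac1n\sum_i\nabla^jl(t;d_i)-\E\nabla^jl(t;d_1)\Big\|=O_L(n^{-1/2}),\qquad j=0,1,2.$$
Also $b/n=O_L(u/n)$ and $\E\nabla l(\theta_0;d_1)=m_k+\Delta\theta_0/n=O(n^{-1/2})$, so $\nabla J(\theta_0)=O_L(n^{-1/2})$.

Choose an open ball around $\theta_0$, inside $\Theta$, on which $\nabla^2Q_0\succeq2cI_p$ for some $c>0$. By \ref{A2}, outside a negligible event, $\hdp$ lies in this ball and $\nabla^2J\succeq cI_p$ on it. In that case $\nabla J(\hdp)=0$ and $\|\hdp-\theta_0\|\le\|\nabla J(\theta_0)\|/c$. Since $\Theta$ is bounded, $\hdp-\theta_0=O_L(n^{-1/2})$.

Apply Lemma \ref{lem:step} at $\theta_0$ with $H=H_k+\Delta I_p/n$ and $\Psi=-H^{-1}\nabla l$. Here $H\to H_0$, $\Gamma=0$ and $\beta=-H^{-1}(m_k+\Delta\theta_0/n)$. The equation $\nabla J(\hdp)=0$ gives
$$\hdp=F(\hdp)-H^{-1}b/n+O_L(n^{-2}),$$
where the last term accounts for the negligible event. By part (i) of the lemma, $\hdp$ satisfies the hypothesis of part (ii). Since $b$ is centred and independent of $\bar\Psi$, part (i) also gives $\E\langle F(\hdp)-\theta_0,H^{-1}b/n\rangle=o(u^2/n^2)$. Therefore
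$$\E\|\hdp-\theta_0\|^2=\frac{\tr(H^{-1}C_kH^{-1})}{n}+\|\beta\|^2+\frac{u^2}{n^2}\E\|H^{-1}Z\|^2+o\Big(\|\beta\|^2+\frac{u^2}{n^2}\Big).$$
Replacing $H$ by $H_k$ in the first term costs $O(u/n^2)$. Replacing it by $H_0$ in the next two costs a factor $1+o(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:robhyt}}

\begin{proof}
Here $m_k=0$, $H_0=2\Sigma$ and $\Delta=o(u)$. Let $a_k=\E\psi_k'(e)$, which tends to $2$. Gaussian integration by parts gives $a_k=\E[e\,\psi_k(e)]/\sigma^2$, so $a_ke$ is the $L^2$ projection of $\psi_k(e)$ on $e$. Since $H_k=a_k\Sigma$ and $C_k=\E[\psi_k(e)^2]\,\Sigma$,
\begin{equation}\label{eq:sand}
\tr(H_k^{-1}C_kH_k^{-1})=\Big\{\sigma^2+\frac{\E(\psi_k(e)-a_ke)^2}{a_k^2}\Big\}\tr\Sigma^{-1}.
\end{equation}
For RobHyt, $\psi_k(z)=2z-8z^3/(3k^2)+O(|z|^5/k^4)$ uniformly in $z$. Thus
$$\psi_k(e)-a_ke=-\frac{8}{3k^2}(e^3-3\sigma^2e)+O_L(k^{-4}).$$
As $\E(e^3-3\sigma^2e)^2=6\sigma^6$, the fraction in \eqref{eq:sand} is $(1+o(1))\,32\sigma^6/(3k^4)$. Finally $\E[ZZ^T]=4(p+1)I_p$, so $\E\|H_0^{-1}Z\|^2=(p+1)\tr\Sigma^{-2}$. Proposition \ref{prop:risk}(b) gives the expansion, and differentiating in $k$ gives the minimizer.
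\end{proof}

\subsection{Properties of the Noise Cost}\label{app:noise}

Write $G^\gamma$ for the closed $\gamma$-neighbourhood of $G$. By regularity of Borel measures, for $\tau>0$ we have $\nu\in\mathcal N_\tau(G)$ if and only if
\begin{equation}\label{eq:test}
\int h(z+\tau(g-g'))\,\nu(dz)\le e^\tau\int h\,d\nu
\end{equation}
for all $g,g'\in G$ and all Lipschitz $h:\R^q\to[0,1]$. Call $\tau>0$ \emph{relevant} if $\tau=\epsilon_*$ or $\epsilon_*=0$. Membership of $\mathcal N_{\epsilon_*}(G)$ then means that \eqref{eq:test} holds for every relevant $\tau$.

\begin{lemma}\label{lem:noise}
For every compact $G$ and $\alpha>0$ there are $\gamma\in(0,1)$ and a positive density $\varphi$, with mean zero, all moments finite and $\int\|z\|^2\varphi\le V_{\epsilon_*}(G)+\alpha$, such that
\begin{equation}\label{eq:ratio}
\varphi(z+\epsilon(g-g'))\le e^{(1-\gamma)\epsilon}\varphi(z)
\end{equation}
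for all $z$, all $g,g'\in G^\gamma$ and all $\epsilon>0$ with $|\epsilon-\epsilon_*|\le\gamma$. Moreover, $V_{\epsilon_*}$ is finite and continuous in the Hausdorff metric.
\end{lemma}

\begin{proof}
Let $c=1/(1+\diam G)$. The density proportional to $e^{-c\|z\|}$ belongs to $\mathcal N_{\epsilon_*}(G)$, so $V_{\epsilon_*}(G)$ is finite. Take $\nu\in\mathcal N_{\epsilon_*}(G)$ within $\alpha/2$ of the infimum. Let $\varphi_1$ be its convolution with the density proportional to $e^{-L\|z\|}$, where $L\ge1$. Put $\varphi_2=\min(\varphi_1,Ke^{-c\|z\|})$, and let $\varphi$ be the density proportional to $\varphi_2^{1-a}$. Choose $L$ large, then $K$ large, then $a>0$ small. By monotone and dominated convergence, the second moment of $\varphi$ is then within $\alpha/2$ of that of $\nu$. The tails of $\varphi$ are exponentially small.

The function $\log\varphi_2$ is $L$-Lipschitz, and $\varphi_2(z+\tau(g-g'))\le e^\tau\varphi_2(z)$ for $g,g'\in G$ and relevant $\tau$. Indeed, both functions in the minimum have these properties. For $g,g'\in G^\gamma$, compare with the nearest points of $G$. The increment of $\log\varphi$ in \eqref{eq:ratio} is then at most
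$$(1-a)(1+2L\gamma)\epsilon\quad\text{if }\epsilon_*=0,\qquad(1-a)(\epsilon_*+L\gamma\diam G+2L\gamma\epsilon)\quad\text{if }\epsilon_*>0 .$$
For small $\gamma$, this is at most $(1-\gamma)\epsilon$ in either case. Centring $\varphi$ preserves \eqref{eq:ratio} and does not increase the second moment.

By \eqref{eq:ratio}, iterated if $\epsilon_*=0$, we have $\varphi\in\mathcal N_{\epsilon_*}(G^\gamma)$. This gives upper semicontinuity. For lower semicontinuity, let $G_j\to G$ and take asymptotically optimal $\nu_j\in\mathcal N_{\epsilon_*}(G_j)$. Their second moments are bounded, so they are tight. Every weak limit belongs to $\mathcal N_{\epsilon_*}(G)$ by \eqref{eq:test}, and the second moment is weakly lower semicontinuous.
\end{proof}

To verify \eqref{eq:ball}, let $G$ be the unit ball and $\epsilon_*=0$. By the lemma it suffices to consider densities with all moments and $\|\nabla\log\varphi\|\le1/2$ almost everywhere. Integration by parts against the vector field $z\|z\|^j$ gives $(q+j)\E\|Z\|^j\le\frac12\E\|Z\|^{j+1}$ for $j=0,1$. Hence $\E\|Z\|^2\ge4q(q+1)$, with equality for $\varphi\propto e^{-\|z\|/2}$.

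\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:upper}

\begin{proof}
Let $k=\kappa_N$. By \ref{B3}, $u\to\infty$. Applying \eqref{eq:in} at some $g\ne0$, together with Markov's inequality for $\|W_\theta\|^2$, gives $N/k^2\to\infty$, that is, $u=o(\sqrt n)$. We make no further use of \eqref{eq:in} in this part. If $\epsilon_*=0$, replace each $G_t$ by its convex hull. This preserves \eqref{eq:out}, continuity and $V_0(\Lambda G_t)$. In all cases, each $G_t$ is now star-shaped about $0$. Fix $\alpha>0$. All estimates below are uniform in $\theta\in\Theta_0$.

\emph{The noise and the cutoff.} Apply Lemma \ref{lem:noise} to each $\Lambda G_t$, and use continuity in $t$ and compactness of $\Theta$. We obtain $\gamma\in(0,1)$ and a measurable family $\varphi_t$, consisting of finitely many centred densities, such that $\varphi_t$ has second moment at most $V_{\epsilon_*}(\Lambda G_t)+2\alpha$ and satisfies \eqref{eq:ratio} for $g,g'\in\Lambda(G_t^\gamma)$. Choose a smooth, compactly supported $\zeta:\R^p\times\R^p\to[0,1]$ such that, for $t\in\Theta$,
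$$\zeta(t,w)=1\ \text{ if }\dist(w,G_t)\le\gamma/2,\qquad\zeta(t,w)=0\ \text{ if }\dist(w,G_t)\ge\gamma.$$
This is possible because the first set of pairs $(t,w)$ is compact, the second is closed, and they are disjoint.

\emph{The function $\chi$.} We need a bounded vector-valued $\chi$ and $c>0$ such that
\begin{equation}\label{eq:embed}
\|\E_t\chi-\E_{t'}\chi\|\ge c\|t-t'\|\qquad\text{for all }t,t'\in\Theta .
\end{equation}
Near a pair $(t_0,t_0)$, such an inequality holds for $\nabla\log f_{t_0}$ truncated at a high level. Indeed, the Jacobian of $t\mapsto\E_t\chi$ is then continuous, and at $t_0$ it is close to $\I_{t_0}$. Near a pair $(t_0,t_0')$ with $t_0\ne t_0'$, it holds for the indicator of a set to which the two laws give different probabilities. Cover $\Theta^2$ by finitely many such neighbourhoods and stack the corresponding functions.

\emph{Privacy.} Since $G_t^\gamma$ is star-shaped, $\Psi^0(t;d)/k\in G_t^\gamma$ for every $d$. For fixed $t$, replacing a row therefore changes $F(t)$ by $O(k/n)$. It changes $\Lambda F(t)$ by $(u/n)\,\epsilon(g-g')$ for some $g,g'\in\Lambda(G_t^\gamma)$. By \eqref{eq:ratio}, the last release is $(1-\gamma)\epsilon$-DP given $\theta^{(1)}$, for all large $n$. By composition, Algorithm \ref{alg} is $\epsilon$-DP. The Laplace noises in its first two steps are $O_L(1/(n\epsilon))$ and $O_L(u/n)$.

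\emph{Risk.} By \ref{B1}, $\I_t^{-1}$ is of class $C^3$, and $W_t$ and its first three derivatives are bounded by $CM$. Since $k\ge1$, the derivatives of $\Psi^0$ up to order three are bounded by $CM^4$, uniformly in $k$. Those of $t\mapsto\E_t\Psi^0(t;d)$ are bounded by $C\int M^7\sup_tf_t$. Thus $\Psi$ in \eqref{eq:Psi} has the envelope required by Lemma \ref{lem:step}, and $\beta=0$. Differentiating the identity $\E_t\Psi(t;d)=0$ gives $\E_\theta\nabla\Psi=-\E_\theta[\Psi^0W_\theta^T]\,\I_\theta$. Since $\E_\theta[W_\theta W_\theta^T]=\I_\theta^{-1}$, condition \eqref{eq:out} yields
$$\Gamma=\E_\theta\big[(1-\zeta)W_\theta W_\theta^T\big]\,\I_\theta=o(k^2/N)=o(u^2/n).$$

By \eqref{eq:embed}, $\|\theta^{(0)}-\theta\|$ is at most $2/c$ times the distance from the first released value to $\E_\theta\chi$. Hence $\theta^{(0)}-\theta=O_L(n^{-1/2})$. By Lemma \ref{lem:step}(i), the second released value is $\theta+\bar\Psi+O_L(u/n)$. It leaves $\Theta$ only on a negligible event, so $\theta^{(1)}$ has the same expansion. We may therefore apply Lemma \ref{lem:step}(ii), in which
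$$n\,\E_\theta\|\Lambda\bar\Psi\|^2\le\E_\theta\|\Lambda\Psi^0\|^2\le\E_\theta\|\Lambda W_\theta\|^2=\tr(\Lambda\I_\theta^{-1}\Lambda^T).$$
The vector $Z$ is centred given the data and $\theta^{(1)}$, so it produces no cross term. It follows that
$$\mathcal E_n(T,\theta)\le\E_\theta V_{\epsilon_*}(\Lambda G_{\theta^{(1)}})+2\alpha+o(1)=V_{\epsilon_*}(\Lambda G_\theta)+2\alpha+o(1),$$
by uniform continuity of $t\mapsto V_{\epsilon_*}(\Lambda G_t)$. Letting $\alpha$ tend to zero sufficiently slowly with $n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Let $k=\kappa_N$, so that $u\to\infty$. For each $\theta$ define
$$\tilde T(D)=\frac nu\,(T_n(D)-\Lambda\theta),\qquad S(D)=\frac1u\sum_{i=1}^n\Lambda W_\theta(d_i),\qquad Y_n=\tilde T(D)-S(D).$$

\emph{Step 1: moving one row.} Let $P$ be the law of one row, and let $A$ and $B$ be sets of positive probability. Define a Markov kernel $\mathsf K$ on databases as follows. It picks uniformly one of the rows that lie in $A$ and replaces it by an independent draw from $P(\cdot\mid B)$. If no row lies in $A$, it does nothing. We claim that
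\begin{equation}\label{eq:tv}
d_{TV}(P^n\mathsf K,P^n)\le\omega:=\frac{1}{2\sqrt{nP(A)}}+\frac{1}{2\sqrt{nP(B)}} .
\end{equation}
Let $P^n_A$ be the law of a sample from $P^n$ in which a uniformly chosen row is redrawn from $P(\cdot\mid A)$. Its density with respect to $P^n$ is $n_A/(nP(A))$, where $n_A$ counts the rows in $A$. This density has variance at most $1/(nP(A))$, so $d_{TV}(P_A^n,P^n)\le1/(2\sqrt{nP(A)})$. The same holds for $B$. Under $P^n_A$, given the database, the redrawn row is uniform among the rows in $A$. Hence $P^n_A\mathsf K=P^n_B$. Since kernels contract total variation, \eqref{eq:tv} follows. For the same reason, $d_{TV}(P^n\mathsf K^m,P^n)\le m\omega$ for every $m$.

\emph{Step 2: the tracking error.} We show that, for every fixed $\theta$,
\begin{equation}\label{eq:track}
\liminf_{n\to\infty}\E_\theta\|Y_n\|^2\ge V_{\epsilon_*}(\Lambda G_\theta).
\end{equation}
We may assume that the left side is finite. By tightness, pass to a subsequence that attains it and along which $Y_n$ converges in law to some $\nu$. It suffices to prove that $\nu\in\mathcal N_{\epsilon_*}(\Lambda G_\theta)$.

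Fix $g,g'\in G_\theta$, a relevant $\tau$ and $\gamma>0$. Let $m=1$ if $\epsilon_*>0$ and $m=\lceil\tau/\epsilon\rceil$ otherwise, so that $m\epsilon\to\tau$. Apply Step 1 to the law $P$ with density $f_\theta$ and the sets
$$A=\{\|W_\theta/k-g\|<\gamma\},\qquad B=\{\|W_\theta/k-g'\|<\gamma\}.$$
Let $D'$ result from $m$ applications of $\mathsf K$ to $D$. Since $m=O(1/\epsilon)$ and $N=n\epsilon^2$, condition \eqref{eq:in} gives $m\omega\to0$. It also gives $nP(A)/m\to\infty$, so $D$ has at least $m$ rows in $A$ with probability tending to one. On that event all $m$ moves take place, and
\begin{equation}\label{eq:shift}
\|S(D)-S(D')-m\epsilon\,\Lambda(g-g')\|\le2m\epsilon\gamma\|\Lambda\| .
\end{equation}

Let $h:\R^q\to[0,1]$ be $L$-Lipschitz. The databases $D$ and $D'$ differ in at most $m$ rows. Apply the privacy inequality $m$ times, conditionally on $(D,D')$, and take expectations:
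$$\E\,h\big(\tilde T(D)-S(D')\big)\le e^{m\epsilon}\,\E\,h\big(\tilde T(D')-S(D')\big)+me^{m\epsilon}\delta_n .$$
The right side tends to $e^\tau\int h\,d\nu$, because the law of $D'$ is within $m\omega$ of $P^n$ and $m\delta_n\to0$. The left side equals $\E\,h(Y_n+S(D)-S(D'))$. By \eqref{eq:shift}, its lower limit is at least
$$\int h(z+\tau\Lambda(g-g'))\,\nu(dz)-2L\tau\gamma\|\Lambda\|.$$
Letting $\gamma\to0$ gives \eqref{eq:test} for the set $\Lambda G_\theta$, and hence \eqref{eq:track}.

\emph{Step 3: from tracking error to risk.} Draw $\theta$ from a density $\pi$ that is the square of a smooth function with compact support in $U$. Put $C(\theta)=\Lambda\I_\theta^{-1}$ and, where $\pi>0$,
$$r_j(\theta)=\frac{1}{\pi}\sum_l\partial_l(C_{jl}\,\pi),\qquad X=\frac1n\Big\{\sum_{i=1}^n\Lambda W_\theta(d_i)+r(\theta)\Big\}.$$
By the form of $\pi$, the number $J_\pi=\int\|r\|^2\pi$ is finite. Write $\bar c=\int\tr(\Lambda\I_\theta^{-1}\Lambda^T)\,\pi$, and let $f^n_\theta$ be the likelihood of $D$. Then
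$$nX_j\,\pi f_\theta^n=\sum_l\partial_l(C_{jl}\,\pi f_\theta^n).$$
Suppose that the Bayes risk of $T_n$ is finite, so that Fubini's theorem applies. The law of $T_n$ given $D$ does not depend on $\theta$. Integrating by parts in $\theta$, for fixed data and output, gives $\E\langle T_n-\Lambda\theta,X\rangle=\bar c/n$. Also $\E\|X\|^2=\bar c/n+J_\pi/n^2$. Therefore
$$\E\|T_n-\Lambda\theta\|^2-\frac{\bar c}{n}=\E\|T_n-\Lambda\theta-X\|^2-\frac{J_\pi}{n^2}.$$
If the Bayes risk is infinite, so are both sides. Multiplying by $n^2/u^2$, we obtain
$$\int\mathcal E_n(T_n,\theta)\,\pi(\theta)\,d\theta=\int\E_\theta\Big\|Y_n-\frac{r(\theta)}{u}\Big\|^2\pi(\theta)\,d\theta-\frac{J_\pi}{u^2}.$$
Since $u\to\infty$, Fatou's lemma and \eqref{eq:track} give
$$\liminf_{n\to\infty}\int\big\{\mathcal E_n(T_n,\theta)-V_{\epsilon_*}(\Lambda G_\theta)\big\}\,\pi(\theta)\,d\theta\ge0 .$$
The supremum over $U$ is at least this average, which proves the claim.
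\end{proof}

\subsection{Proof of Corollary \ref{cor:opt}}

\begin{proof}
Take $\gamma$ and $\varphi$ from Lemma \ref{lem:noise}, and choose $c>0$ with $(1+2c)G\subset G^\gamma$. Define $\rho$ by $\rho(0)=\rho'(0)=0$ and a smooth even $\rho''$ with values in $[0,2]$, equal to $2$ for $|z|\le1+c$ and to $0$ for $|z|\ge1+2c$. Put $\Delta=2/(\gamma\epsilon)$ and $b=2u\Sigma Z$, where $Z$ has density $\varphi$.

\emph{Privacy.} The unconstrained minimizer equals $t$ exactly when
$$b=b_D(t):=\sum_ix_i\,\psi_k(y_i-x_i^Tt)-\Delta t .$$
By strong convexity, $b_D$ is a diffeomorphism of $\R^p$. Up to a factor that does not depend on $D$, the minimizer therefore has density
$$\varphi\Big(\frac{\Sigma^{-1}b_D(t)}{2u}\Big)\,\det\Big(\Delta I_p+\sum_i\psi_k'(y_i-x_i^Tt)\,x_ix_i^T\Big).$$
Since $|\psi_k|\le2(1+2c)k$, replacing a row shifts the argument of $\varphi$ by $\epsilon(g-g')$ with $g,g'\in(1+2c)G$. By \eqref{eq:ratio}, for large $n$ the first factor changes by a ratio of at most $e^{(1-\gamma)\epsilon}$. Adding one row to the $n-1$ common rows multiplies the determinant by a number in $[1,1+2/\Delta]$. The second factor thus changes by a ratio of at most $1+\gamma\epsilon\le e^{\gamma\epsilon}$. The minimizer is $\epsilon$-DP, and so is its projection.

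\emph{Risk.} Outside a negligible event, the constrained minimizer \eqref{eq:pme} is a stationary point, and by strong convexity it then coincides with the estimator considered here. Both lie in the bounded set $\Theta$, so Proposition \ref{prop:risk}(b) applies, with $2\Sigma Z$ in place of $Z$. We have $m_k=0$, $\Delta=o(u)$ and $H_0=2\Sigma$. In \eqref{eq:sand}, the projection property of $a_k$ gives
$$\E(\psi_k(e)-a_ke)^2\le\E(\psi_k(e)-2e)^2\le4\,\E\big[e^2\mathbf 1\{|e|>(1+c)k\}\big]=o(k^2/N).$$
Hence $\mathcal E_n(\hdp,\theta_0)\to\E\|Z\|^2\le V_{\epsilon_*}(G)+\alpha$.
\end{proof}

\end{document}
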